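\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{\textbf{Exact Realization of the Reachable Sets of ReLU Networks with Two Hidden Layers and Polynomial Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output reachable set of a ReLU network is a union of polyhedra that can be computed layer by layer. This paper asks how many layers are needed to produce that set. For the function computed by a network, removing even one layer can cost exponentially many neurons. For the reachable set, this hierarchy is shown to collapse. Given a rational network of any fixed depth and a polytope of inputs, one can construct in polynomial time a network with two hidden layers that has exactly the same reachable set over a cube. If the set is convex, the same holds with no restriction on the depth. The sets that small networks of bounded depth can reach are characterized completely. Examples show that one hidden layer can require exponentially many neurons, whatever the weights and the convex input set, and that the degree of the polynomial must grow linearly with the original depth, as it does in the construction.
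\end{abstract}

\section{Introduction}

Whether a neural network meets a safety specification on its outputs depends only on the set of outputs that it can produce. Xiang, Tran and Johnson \cite{xiang} showed that, for ReLU activations and polyhedral inputs, this reachable set is a union of polyhedra. They computed it one layer at a time, and raised the problem of describing it economically, since the number of polyhedra can grow exponentially. Star sets were later used for the same computation \cite{tran}. Hybrid zonotopes give an implicit description of linear size, using binary variables and equality constraints \cite{ortiz}. The images of networks have also been studied through the distributions they approximate \cite{bailey} and the Betti numbers they attain \cite{beshkov}.

A network is itself a short description of its reachable set, and very different networks can have the same one. It is therefore natural to ask whether the layers are needed. For functions, much is now known. Every ReLU network equals one with two hidden layers \cite{brunck,zimmermann}, but the conversion cannot be efficient. Safran \cite{safran} proved that at every fixed depth one more layer can save exponentially many neurons. In particular, some networks with three hidden layers and polynomial width agree on the unit cube only with exponentially wide two-hidden-layer networks. For reachable sets we know of no earlier polynomial bound, even for passing from three hidden layers to two.

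The main contribution of this paper is such a bound for every fixed depth. Suppose that a network with $L\ge2$ hidden layers and its input polytope are written with $s$ bits. We seek another network, with any number of inputs, that has exactly the same reachable set. There are three cases.
\begin{itemize}
\item \emph{One hidden layer}: exponentially many neurons can be necessary, already for $L=2$ and two outputs.
\item \emph{Two hidden layers}: size $s^{O(L)}$ always suffices, and $s^{\Omega(L)}$ can be necessary.
\item \emph{Two hidden layers and a convex reachable set}: size $s^{O(1)}$ suffices for all $L$.
\end{itemize}

The starting point is a folklore idea from Boolean complexity, where ranges of shallow circuits are studied as proof systems \cite{beyersdorff}. The circuit takes a certificate as its input, checks it, and returns a default value if the check fails. A ReLU network is continuous and cannot jump to a default value. Unlike a hybrid zonotope, it also cannot discard an input. Our certificate therefore contains a path back to a base point, and the output retreats along this path as the input moves away from a correct certificate. The difficulty is to stay in the set \emph{exactly}. The polyhedra may be lower-dimensional and may touch at single points, and their vertices may have exponentially many different denominators, by which a small network cannot divide. We identify an arithmetic property that all reachable sets have and that makes division unnecessary.

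Section 2 formulates the problems. Section 3 studies what a single hidden layer can reach. The main results are in Section 4. Section 5 gives examples showing that they are sharp, and Section 6 concludes.

\emph{Notations:} $\relu{z}=\max\{z,0\}$, applied element-wise. A polytope is a bounded polyhedron, and $\conv$ and $\aff$ denote the convex and affine hulls. The \emph{size} of a rational object is the length of its binary encoding. A number is \emph{dyadic} if it is an integer divided by a power of two, and a vector is dyadic if its entries are. All polynomials and all constants in $O(\cdot)$ are absolute.

\section{Preliminaries and Problem Formulation}

\subsection{ReLU Networks and Their Reachable Sets}

A network with $L$ hidden layers of widths $n^{[1]},\dots,n^{[L]}$ and $m$ outputs is the map $F$ given by $y^{[0]}=x$ and
\[
z^{[\ell]}=W^{[\ell]}y^{[\ell-1]}+\theta^{[\ell]},\qquad y^{[\ell]}=\relu{z^{[\ell]}}\quad(1\le\ell\le L),\qquad F(x)=W^{[L+1]}y^{[L]}+\theta^{[L+1]}.
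\]
It has $N=\sum_\ell n^{[\ell]}$ neurons, whose pre-activations are listed as $z_1(x),\dots,z_N(x)$. Following \cite{xiang}, the input set is a union $\X=\bigcup_{r=1}^{N_0}\X_r$ of polyhedra given by inequalities, and the reachable set is $\Y=F(\X)$. We take each $\X_r$ to be nonempty and bounded. The pair $(F,\X)$ is \emph{rational} if all its data are rational, as floating-point data are. Put
\[
\Delta_F=\prod\nolimits_{\ell=1}^{L}\bigl(n^{[\ell]}+1\bigr).
\]
The following counting argument is well known; see \cite{telgarsky,gaines}.

\begin{lemma}\label{segment}
Every segment in the input space splits into at most $\Delta_F$ intervals such that, on the interior of each, every $z_j$ is affine and has a constant sign in $\{-,0,+\}$.
\end{lemma}
\begin{proof}
On an interval where the earlier layers have constant signs, each pre-activation of layer $\ell$ is affine. It thus has at most one zero or vanishes identically. Layer $\ell$ therefore splits the interval into at most $n^{[\ell]}+1$ parts.
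\end{proof}

Three standard facts will be used. The vertices of a rational polytope have size polynomial in the size of its inequalities \cite[Chapter 10]{schrijver}. Linear programming takes polynomial time \cite[Chapter 13]{schrijver}. Finally, a polynomial-time test on bit strings of a given length can be converted in polynomial time into a 3-CNF formula with auxiliary variables, such that a string passes the test if and only if it extends to a satisfying assignment \cite{cook}.

\subsection{Problem Formulation}

\begin{definition}
A network $G$ \emph{realizes} a set $\Y$ if $G([0,1]^d)=\Y$, where $d$ is the number of inputs of $G$.
\end{definition}

Only connected sets can be realized. A reachable set is always connected when $N_0=1$.

\begin{problem}\label{p1}
Given a rational pair $(F,\X)$ with a connected reachable set, how many hidden layers does a network of polynomial size need in order to realize that set?
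\end{problem}

\begin{problem}\label{p2}
Which sets are the reachable sets of networks of bounded depth and polynomial size?
\end{problem}

Both answers rest on the next definition. A polytope in $\R^m$ is \emph{$D$-anchored} if its affine hull contains a point of $D^{-1}\Z^m$. That point need not lie in the polytope. A \emph{chain} from $y$ to $y'$ is a sequence of polytopes in which the first contains $y$, the last contains $y'$, and consecutive ones intersect.

\begin{definition}\label{description}
An \emph{$(s,\Delta)$-description} of $\Y\subset\R^m$ consists of a Boolean circuit, a positive integer $D$ and a rational point $y_0\in\Y$, of total size at most $s$, with the following properties.
\begin{enumerate}
\item[(a)] On each input string $h$, the circuit outputs rational data $(A,b,C,\theta)$ with $\{x\mid Ax\le b\}$ bounded and possibly empty. The \emph{members} $\Q_h=\{Cx+\theta\mid Ax\le b\}$ have union $\Y$.
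\item[(b)] For each $y\in\Y$, there is a chain from $y_0$ to $y$ of at most $\Delta$ members, all $D$-anchored.
\end{enumerate}
\end{definition}

The number of members may be exponential in $s$.

\section{Reach Sets of a Single Hidden Layer}

We first show that one hidden layer cannot reach many separate branches. We then show that it can follow any single chain and fill a simplex at its end.

\begin{theorem}\label{one}
Let $M\ge2$, let $\mathcal S_a\subset\R^2$ be the segment from $0$ to $(1,a)$, and let $\mathcal S=\bigcup_{a=0}^{M-1}\mathcal S_a$. Suppose that $F$ has one hidden layer with $N$ neurons and real weights, and that $F(\X)=\mathcal S$ for a convex set $\X$ of any dimension. Then $N\ge M/3$.
\end{theorem}
\begin{proof}
Work in $\aff\X$, and let $\Omega$ be the interior of $\X$ there. Using $\relu{-z}=\relu{z}-z$, write $F$ as an affine map plus $\sum_{i=1}^{N'}v_i\relu{z_i}$. Here $N'\le N$, the vectors $v_i$ are nonzero, and the sets $E_i=\{z_i=0\}$ are distinct hyperplanes. The sets
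\[
U_a=\{x\in\Omega\mid F(x)\in\mathcal S_a\setminus\{0\}\}
\]
are disjoint. They are open and nonempty, because $\mathcal S_a\setminus\{0\}$ is open in $\mathcal S$ and $\Omega$ is dense in $\X$.

Suppose that $U_a$ meets $E_i$. Then it contains a point of $E_i$ lying on no other $E_j$. The function $F_2-aF_1$ vanishes near this point, so $v_i$ is parallel to $(1,a)$. This happens for at most $N$ values of $a$.

For any other $a$, let $U$ be a connected component of $U_a$. On $U$ we have $F=\lambda\cdot(1,a)$, where $\lambda$ is affine and positive. By continuity $\lambda=0$ on $\partial U\cap\Omega$. Hence $U$ is open and closed in the convex set $\Omega\cap\{\lambda>0\}$, and equals it. Since $U\ne\Omega$, the set $\{\lambda=0\}$ is a hyperplane meeting $\Omega$. It must be one of the $E_i$, for otherwise $F$ would be affine near one of its points in $\Omega$, and $F_1=\lambda$ would take negative values there. So $U$ is one of the $2N'$ sets $\Omega\cap\{\pm z_i>0\}$. Altogether $M\le N+2N$.
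\end{proof}

For the rest of this section, fix an $(s,\Delta)$-description of $\Y$ that is \emph{normalized}, meaning that $y_0=0$ and $D=1$. Put $T=\Delta-1$ and $K=2T$.

\begin{definition}
A \emph{route} consists of rational times $0=t_0<\dots<t_K=T$, rational vectors $p_0=0,p_1,\dots,p_K$, $v_0,\dots,v_m$ and $w$ in $\R^m$, and a rational $\mu\in[1,2]$. Writing $c=p_K$, we require that
\begin{enumerate}
\item[(i)] for each $j<K$, some member contains both $p_j$ and $p_{j+1}$;
\item[(ii)] some member contains $c$ and all the points $v_i$ and $2v_i-c+w$, $0\le i\le m$.
\end{enumerate}
\end{definition}

Let $d_j=(p_{j+1}-p_j)/(t_{j+1}-t_j)$ for $0\le j<K$, and set $d_{-1}=d_K=0$ and $v_{-1}=c$. The \emph{route network} has inputs $(t,u)\in\mathcal B=[0,\Delta]\times[0,1]^m$ and is defined by
\begin{equation}\label{H}
\begin{split}
H(t,u)={}&\sum_{j=0}^{K}(d_j-d_{j-1})\relu{t-t_j}
+\mu\sum_{i=0}^{m}(v_i-v_{i-1})\relu{t-T-u_1-\dots-u_i}\\
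&+w\relu{\mu(t-T)-1}.
\end{split}
\end{equation}
The first sum follows a path and the second fills a simplex. The factor $\mu$ will serve to clear denominators. It makes the second sum overshoot, and the last term folds the overshoot back into $\Y$.

\begin{lemma}\label{sound}
Every route satisfies $\conv\{v_0,\dots,v_m\}\subseteq H(\mathcal B)\subseteq\Y$.
\end{lemma}
\begin{proof}
The first sum in (\ref{H}) is the polygonal path that visits $p_j$ at time $t_j$ and stays at $c$ after time $T$. For $t\le T$ the other terms vanish, so $H\in\Y$ by (i).

Now let $\tau=t-T\in(0,1]$, $\rho_i=\relu{\tau-u_1-\dots-u_i}$ and $\rho_{m+1}=0$. The numbers $\lambda_i=(\rho_i-\rho_{i+1})/\tau$, $0\le i\le m$, are nonnegative and sum to $1$. Every such vector $\lambda$ occurs, by taking $u_i=\tau\lambda_{i-1}$. With $v=\sum_i\lambda_iv_i$, summation by parts gives
\[
H(t,u)=c+\mu\tau(v-c)+w\relu{\mu\tau-1}.
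\]
If $\mu\tau\le1$, this point lies between $c$ and $v$, and it equals $v$ for $\tau=1/\mu$. Otherwise $\mu\tau=1+\eta$ with $0<\eta\le1$, and
\[
H(t,u)=(1-\eta)v+\eta(2v-c+w).
\]
In both cases it lies in the member given by (ii).
\end{proof}

The coefficients of $H$ will later be supplied as binary digits, so they must be dyadic, although the corners of the path need not be. Each term $o\relu{z}$ of (\ref{H}), where $o\in\R^m$, equals
\[
\sum\nolimits_{r=1}^m\Bigl(e_r\relu{\max\{o_r,0\}\,z}-e_r\relu{\max\{-o_r,0\}\,z}\Bigr),
\]
where $e_r$ is the $r$th unit vector. This gives the \emph{standard form}
\begin{equation}\label{standard}
H(t,u)=\sum\nolimits_{j=1}^{J}\varepsilon_j\relu{\alpha_jt-\beta_j^\top u-\gamma_j},\qquad \alpha_j,\beta_j,\gamma_j\ge0.
\end{equation}
The number $J=2m(K+m+3)$ and the vectors $\varepsilon_j\in\{\pm e_1,\dots,\pm e_m\}$ do not depend on the route.

\begin{lemma}\label{dyadic}
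A $1$-anchored polytope whose vertices have size at most $s'$ contains a dyadic point of size polynomial in $s'$.
\end{lemma}
\begin{proof}
Choose vertices $g_0,\dots,g_r$, $r\le m$, that span the affine hull, and let $q$ be their least common denominator. Let $a$ be an integer point of the affine hull, and write $g_0=a+\sum_{i\ge1}\lambda_i\,q(g_i-g_0)$. Round each $\lambda_i$ up to the next multiple $\lambda_i'$ of $2^{-B}$, where $B=\lceil\log_2(mq)\rceil$. Consider the point
\[
a+\sum\nolimits_i\lambda_i'\,q(g_i-g_0)=g_0+\sum\nolimits_iq(\lambda_i'-\lambda_i)(g_i-g_0).
\]
The left side shows that it lies in $2^{-B}\Z^m$. The right side shows that it lies in the polytope, because $0\le q(\lambda_i'-\lambda_i)\le1/m$. These two facts also bound its size.
\end{proof}

\begin{lemma}\label{complete}
For every $y\in\Y$ there is a route with $y\in\conv\{v_0,\dots,v_m\}$ whose coefficients in (\ref{standard}) are all dyadic. The entries of the route and these coefficients have size polynomial in $s+\log\Delta$.
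\end{lemma}
\begin{proof}
Call an object \emph{short} if its size is bounded in this way. Take a chain $\Q_1,\dots,\Q_\Delta$ of $1$-anchored members from $0$ to $y$, repeating a member if necessary. The vertices of the members are short.

\emph{The path.} We construct short dyadic points $c_k\in\Q_k$, starting from $c_1=0$. For $k<\Delta$, the intersection $\Q_k\cap\Q_{k+1}$ contains a short point $p$, obtained from a vertex of the joint system of constraints. Choose a short integer $q\ge2$ with $qp\in\Z^m$. The reflected polytope
\[
p-\frac{1}{q-1}\,(\Q_{k+1}-p)
\]
has the same affine hull as $\Q_{k+1}$. By Lemma \ref{dyadic} it contains a short dyadic point $c'$. Then
\[
c_{k+1}=qp-(q-1)c'
\]
is a short dyadic point of $\Q_{k+1}$. It does not depend on $c_k$, so sizes do not accumulate along the chain.

During $[k-1,k]$, with $\tau=t-k+1$, let the path be
\[
c_k+q\tau(p-c_k)\quad\text{for }0\le\tau\le1/q,\qquad
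c'+q\tau(p-c')\quad\text{for }1/q\le\tau\le1.
\]
It runs from $c_k$ to $p$ inside $\Q_k$, and then from $p$ to $c_{k+1}$ inside $\Q_{k+1}$. Thus (i) holds and $c=c_\Delta$. Since $qp$ is integral, every piece has the form $d_jt+f_j$ with $d_j$ and $f_j$ dyadic. This includes the constant pieces $0$ and $c$ at the two ends. By continuity, $(d_j-d_{j-1})t_j=f_{j-1}-f_j$. So the first sum in (\ref{H}) contributes only dyadic coefficients to (\ref{standard}).

\emph{The simplex.} Let $\Q=\Q_\Delta$. By Carath\'eodory's theorem, $y=\sum_{i=0}^m\lambda_ig_i$ is a convex combination of vertices of $\Q$, with repetitions allowed. Round each $\lambda_i$ down to a multiple $\lambda_i'$ of $1/(4m+4)$, and put
\[
\kappa=1-\sum\nolimits_i\lambda_i'\in[0,\tfrac14],\qquad g=\sum\nolimits_i\lambda_i'g_i,\qquad v_i=g+\kappa g_i.
\]
The $v_i$ are short points of $\Q$, and $y=g+\sum_i(\lambda_i-\lambda_i')g_i$ lies in their convex hull. Let $\mu\in[1,2]$ be their least common denominator divided by a suitable power of two. Then $\mu$, $\mu c$ and all $\mu v_i$ are dyadic.

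\emph{The fold.} Write $\aff\Q=a+E$, where $a\in\Z^m$ and $E$ is a linear space. Since $g\in(1-\kappa)a+E$, the polytope $(1-2\kappa)\Q-2g$ has affine hull
\[
(1-2\kappa)a-2(1-\kappa)a+E=-a+E.
\]
By Lemma \ref{dyadic} it contains a short dyadic point $w'$. Put $w=w'+c$. Then
\[
2v_i-c+w=2\kappa g_i+(2g+w')\in2\kappa g_i+(1-2\kappa)\Q\subseteq\Q,
\]
so (ii) holds. As $w$ is dyadic and $T$ is an integer, the remaining coefficients in (\ref{standard}) are dyadic as well. All the coefficients are short.
\end{proof}

\section{Reach Set Realization with Two Hidden Layers}

By Lemmas \ref{sound} and \ref{complete}, $\Y$ is a union of reachable sets of one-hidden-layer networks. One more layer lets the input choose among them. In the construction, the time $t$ is determined by the distance of the input from a vertex of the cube. It falls to zero before that vertex becomes ambiguous.

\begin{lemma}\label{union}
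Let $\Phi$ be a satisfiable 3-CNF formula in variables $\sigma\in\{0,1\}^k$, $k\ge1$. Let $H_\sigma$ have the form (\ref{standard}), where $\alpha_j$, $\gamma_j$ and the entries of $\beta_j$ are linear forms in $\sigma$ with nonnegative rational coefficients. Then a rational network $G$ with two hidden layers that realizes
\[
\bigcup\nolimits_{\sigma\text{ satisfies }\Phi}H_\sigma(\mathcal B)
\]
can be constructed in polynomial time.
\end{lemma}
\begin{proof}
The inputs are $(\xi,u)\in[0,1]^k\times[0,1]^m$. Define the disjoint zones
\[
\mathcal Z_\sigma=\{\xi\in[0,1]^k\mid\|\xi-\sigma\|_\infty\le1/5\}.
\]
Identify each literal with an affine function $\xi_i$ or $1-\xi_i$. On $\mathcal Z_\sigma$, a literal is at least $4/5$ if it is true at $\sigma$, and at most $1/5$ otherwise.

\emph{First layer.} Let $\lambda,\lambda'$ be literals, possibly equal, and let $\varphi$ be an affine function of $(\xi,u)$ with values in $[0,1]$. The gate
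\[
\relu{5\lambda+5\lambda'-8+\varphi}-\relu{5\lambda+5\lambda'-8}
\]
takes values in $[0,1]$. On $\mathcal Z_\sigma$, the quantity $5\lambda+5\lambda'-8$ is nonnegative if both literals are true, and at most $-2$ otherwise. The gate therefore equals $\lambda(\sigma)\lambda'(\sigma)\varphi$ there. (Such gating is standard; compare the one-layer copier in \cite{safran}.) Consequently $O(k^2+km)$ gates compute, on all zones at once, the quantities
\[
\sigma_i,\qquad\sigma_iu_r,\qquad
\sigma_i|\xi_l-\sigma_l|=\sigma_i(1-\sigma_l)\xi_l+\sigma_i\sigma_l(1-\xi_l).
\]
For each $j$, a fixed linear combination $\psi_j$ of the gates thus satisfies, on every $\mathcal Z_\sigma$,
\begin{equation}\label{psi}
\psi_j=\alpha_j(\sigma)\,t-\beta_j(\sigma)^\top u-\gamma_j(\sigma),\qquad t=\Delta\bigl(1-10\|\xi-\sigma\|_1\bigr).
\end{equation}
Let $R$ be the sum of the absolute values of all coefficients in these combinations. Then $\psi_j\le R$ on the whole cube. The first layer also computes the penalty
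\[
P(\xi)=\sum_{i=1}^k\relu{\min\{\xi_i,1-\xi_i\}-\tfrac1{10}}
+\sum_{\text{clauses }\Gamma}\Bigl[\tfrac45-\sum_{\lambda\in\Gamma}\lambda(\xi)\Bigr]_+,
\]
since the $i$th term of the first sum is $\relu{\xi_i-\frac1{10}}-2\relu{\xi_i-\frac12}+\relu{\xi_i-\frac9{10}}$.

\emph{Second layer.} Put
\begin{equation}\label{G}
G(\xi,u)=\sum\nolimits_{j=1}^J\varepsilon_j\relu{\psi_j(\xi,u)-10R\,P(\xi)}.
\end{equation}
Every input falls into one of three cases.
\begin{itemize}
\item \emph{Case 1}: $\xi$ is not in the zone of a satisfying assignment. If $\xi$ is in no zone, the first sum in $P$ is at least $1/10$. If it is in the zone of an assignment that violates a clause, the second sum is at least $1/5$. Either way, all neurons in (\ref{G}) vanish and $G=0$.
\item \emph{Case 2}: $\xi\in\mathcal Z_\sigma$, $\sigma$ satisfies $\Phi$, and $\|\xi-\sigma\|_1\ge1/10$. Then $t\le0$ in (\ref{psi}), so all $\psi_j\le0$ and $G=0$.
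\item \emph{Case 3}: $\xi\in\mathcal Z_\sigma$, $\sigma$ satisfies $\Phi$, and $\|\xi-\sigma\|_1<1/10$. Then $P=0$ and $G=H_\sigma(t,u)$. Every $(t,u)\in\mathcal B$ with $t>0$ occurs.
\end{itemize}
Since $H_\sigma(0,u)=0$, the image of $G$ is the stated union.
\end{proof}

\begin{theorem}\label{realize}
Given $\Delta$ and an $(s,\Delta)$-description of $\Y$, a rational network with two hidden layers that realizes $\Y$ can be constructed in time polynomial in $s$ and $\Delta$.
\end{theorem}
\begin{proof}
Let $D'$ be the product of $D$ and the denominators of $y_0$. The set $D'(\Y-y_0)$ has a normalized description of polynomial size, and the output layer can undo this affine change. So assume that the description is normalized.

Let $B$ be the size bound of Lemma \ref{complete}. Consider bit strings that list the following data:
\begin{itemize}
\item the entries of a candidate route, each of size at most $B$;
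\item the indices $h$ of the $K+1$ members required by (i) and (ii);
\item for each coefficient in (\ref{standard}), a nonnegative binary numeral with $B$ digits on either side of the point.
\end{itemize}
Accept a string if the candidate is a route with the listed members and the numerals equal the coefficients of its standard form. By evaluating the circuit and solving linear programs, this test takes time polynomial in $s$ and $\Delta$. Convert it into a 3-CNF formula $\Phi$. The numerals are nonnegative linear forms in the variables of $\Phi$, and they define networks $H_\sigma$.

If $\sigma$ satisfies $\Phi$, then $H_\sigma$ is a route network, so $H_\sigma(\mathcal B)\subseteq\Y$ by Lemma \ref{sound}. By Lemmas \ref{sound} and \ref{complete}, every $y\in\Y$ lies in $H_\sigma(\mathcal B)$ for some satisfying $\sigma$. Lemma \ref{union} completes the proof.
\end{proof}

It remains to check that the polyhedra produced by the layer-by-layer computation form a description.

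\begin{lemma}\label{net}
Let $(F,\X)$ be a rational pair of size $s$ whose reachable set $\Y$ is connected. Then an $(s^{O(1)},N_0\Delta_F)$-description of $\Y$ can be constructed in time polynomial in $s$.
\end{lemma}
\begin{proof}
For $h\in\{0,1\}^N$, replace the $j$th ReLU by multiplication by $h_j$. This gives affine maps $z_j^h$ and $F^h$. By induction on the layers,
\[
\X_{r,h}=\{x\in\X_r\mid(2h_j-1)z_j(x)\ge0\ \ \forall j\}
=\{x\in\X_r\mid(2h_j-1)z_j^h(x)\ge0\ \ \forall j\},
\]
and $F=F^h$ on this polytope. Take the sets $F^h(\X_{r,h})$ as members.\footnote{Up to boundaries these are the polyhedra of \cite[Algorithm 2]{xiang}, once the factor $\mathbf P_h$, which is missing from the printed output sets for Case 3 there, is restored.} Their union is $\Y$. A circuit of polynomial size computes their data from $(r,h)$, and returns an empty polytope on other strings.

Choose a vertex $x_r$ of each $\X_r$, and put $y_0=F(x_1)$. Let $D$ be the product of the denominators of all weights, all biases and all entries of the $x_r$. Each entry of $F^h(x_r)$ is a sum of products in which each of these numbers is used at most once. Hence $F^h(x_r)\in D^{-1}\Z^m$ for all $r$ and $h$.

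Call $\X_{r,h}$ \emph{full} if it has the same dimension as $\X_r$. In that case $x_r\in\aff\X_{r,h}$, so the member $F^h(\X_{r,h})$ is $D$-anchored. The full sets cover $\X_r$, because their union is closed and the other sets are nowhere dense in $\X_r$.

Let $x,x'\in\X_r$, and split the segment between them as in Lemma \ref{segment}. Membership in $\X_{r,h}$ depends only on the signs of the $z_j$. So the interior of each interval, and hence its closure, lies in a single full set. This gives a chain of at most $\Delta_F$ anchored members from $F(x)$ to $F(x')$. Finally, the compact sets $F(\X_r)$ have a connected intersection graph because $\Y$ is connected. At most $N_0$ such chains therefore join $y_0$ to any point of $\Y$.
\end{proof}

Combining Lemma \ref{net} with Theorem \ref{realize}, and using $N_0\le s$, gives the main result. Together with Example 1 below, it solves Problem \ref{p1} for networks of bounded depth.

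\begin{theorem}\label{main}
Let $(F,\X)$ be a rational pair of size $s$, with $L\ge1$ hidden layers and a connected reachable set $\Y$. A rational network $G$ with two hidden layers and
\[
G([0,1]^d)=\Y
\]
can be constructed in time $(s\Delta_F)^{O(1)}\le s^{O(L)}$. In particular, its numbers of inputs and neurons, and the sizes of its weights, are polynomial in $s$ for each fixed $L$.
\end{theorem}

The construction can also retain the input that produces each output.

\begin{corollary}\label{graph}
If $\X$ is a single polytope, one can construct within the same time two networks $g$ and $G$, each with two hidden layers, such that $g([0,1]^d)=\X$ and $F\circ g=G$ on $[0,1]^d$.
\end{corollary}
\begin{proof}
In the proof of Lemma \ref{net}, replace $F^h$ by $x\mapsto(x,F^h(x))$. This describes the graph of $F$ over $\X$ with chains of the same length. Let $(g,G)$ be the network that realizes the graph by Theorem \ref{realize}.
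\end{proof}

For sets of simple shape, the dependence on the depth disappears.

\begin{corollary}\label{star}
Let $(F,\X)$ be a rational pair of size $s$ and of any depth. Suppose that $\Y$ is convex, or star-shaped about a given rational point of size at most $s$. Then a network with two hidden layers that realizes $\Y$ can be constructed in time $s^{O(1)}$.
\end{corollary}
\begin{proof}
Start from the description of Lemma \ref{net}. In the star-shaped case, let $y_0$ be the given point and multiply $D$ by its denominators. Add as members the segments $[y_0,p]$, indexed by pairs $(h,p)$ with $p\in\Q_h$. Here the size of $p$ is limited by the polynomial bound on vertices of members, and the circuit tests $p\in\Q_h$ by linear programming. These segments lie in $\Y$, and they are anchored because they contain $y_0$. Every $y\in\Y$ lies in an anchored member, and one of the segments joins $y_0$ to a vertex of that member. So Theorem \ref{realize} applies with $\Delta=2$.
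\end{proof}

The last corollary solves Problem \ref{p2}.

\begin{corollary}\label{char}
For a sequence of sets $\Y_n$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Y_n$ is the reachable set of a rational pair of size $n^{O(1)}$ and bounded depth whose input set is a polytope.
\item[(2)] $\Y_n$ has an $(n^{O(1)},n^{O(1)})$-description.
\item[(3)] $\Y_n$ is realized by a rational network of size $n^{O(1)}$ with two hidden layers.
\end{enumerate}
Here the exponents may depend on the sequence.
\end{corollary}
\begin{proof}
Lemma \ref{net} gives (1)$\Rightarrow$(2), Theorem \ref{realize} gives (2)$\Rightarrow$(3), and (3) is a special case of (1).
\end{proof}

Algorithm \ref{alg} collects the steps of the construction.

\begin{algorithm}[h]
\caption{Two-Layer Realization of a Reach Set}\label{alg}
\begin{algorithmic}[1]
\Require A rational pair $(F,\X)$ with connected reachable set $\Y$.
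\Ensure A network with two hidden layers that realizes $\Y$.
\State Form the description of Lemma \ref{net}, and set $\Delta\gets N_0\Delta_F$.
\State Normalize it by the map $y\mapsto D'(y-y_0)$.
\State Encode the test for routes with dyadic coefficients as a formula $\Phi$.
\State Build the gates, the penalty $P$ and the network $G$ of (\ref{G}).
\State \Return $y_0+G/D'$.
\end{algorithmic}
\end{algorithm}

Two remarks on the algorithm follow.
\begin{enumerate}
\item[(1)] It never lists the polyhedra of $\Y$, whose number can be exponential even at fixed depth.
\item[(2)] It does not use a safety specification. The returned network satisfies exactly the same output specifications as $F$. With Corollary \ref{graph}, the same is true of specifications relating inputs to outputs, and $g$ turns counterexamples for $G$ into counterexamples for $F$. No faster verification procedure is claimed, since verification is NP-hard already for one hidden layer \cite{salzer}.
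\end{enumerate}

\section{Examples}

The following examples show that the second hidden layer, the exponent $O(L)$ and the anchoring condition are all needed.

\emph{Example 1: one hidden layer is not enough.} For $x\in[-1,1]^k$, put $t=1-k+\sum_{i=1}^k|x_i|$ and
\[
F(x)=\Bigl(\relu{t},\ \sum\nolimits_{i=1}^k2^{i-1}\relu{t-\relu{-x_i}}\Bigr).
\]
This network has hidden layers of widths $2k$ and $k+1$. If $t\le0$, then $F=0$. If $t>0$, then $t\le|x_i|$ for all $i$, so the $i$th ReLU in the sum equals $t$ when $x_i>0$ and $0$ when $x_i<0$. Every $t\in(0,1]$ occurs with every sign pattern. The reachable set is therefore the set $\mathcal S$ of Theorem \ref{one} with $M=2^k$. Two hidden layers reach it with $3k+1$ neurons, while one hidden layer needs at least $2^k/3$.

\emph{Example 2: the exponent must grow linearly with $L$.} We use the sawtooth construction of \cite{telgarsky}. For $n\ge2$, the function
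\[
Z(x)=n\relu{x}+2\sum\nolimits_{j=1}^{n-1}(-1)^j\relu{nx-j}
\]
maps $[0,1]$ onto itself in $n$ monotone pieces. Let $Z^L$ be its $L$th iterate. The map $x\mapsto(x,Z^L(x))$ on $[0,1]$ is a network with $L$ hidden layers of width $n+1$ and size $O(Ln^2\log n)$. Its reachable set is an arc with $n^L$ edges.

Suppose that a network with two hidden layers, of widths $n_1$ and $n_2$, maps a convex set onto this arc. Join preimages of the two ends by a segment. The image of the segment covers the arc, and each interval of Lemma \ref{segment} is mapped into one edge. Hence $(n_1+1)(n_2+1)\ge n^L$, and so $n_1+n_2\ge2n^{L/2}-2$. Theorem \ref{main} gives $n^{O(L)}$ neurons for this set.

\emph{Example 3: anchoring cannot be omitted.} Consider the comb
\[
\Y_k=\bigl([0,1]\times\{0\}\bigr)\cup\bigcup\nolimits_{q=1}^{2^k}\bigl(\{1/q\}\times[0,1]\bigr).
\]
Apart from anchoring, it meets Definition \ref{description} with $s=k^{O(1)}$ and $\Delta=2$. Suppose that it is the reachable set of a rational pair of size $s$ and of any depth. By Lemma \ref{net}, it is a finite union of $D$-anchored polytopes with $\log D\le s^{O(1)}$. For each $q$, one of them contains two points of the $q$th tooth. Being convex, it lies in that tooth, so its affine hull is the line $y_1=1/q$. Thus $q$ divides $D$. Since $\operatorname{lcm}(1,\dots,n)\ge2^n$ for $n\ge9$ \cite{nair}, it follows that $s\ge2^{\Omega(k)}$.

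The network of Example 1 has size $O(k^2)$. Table \ref{tab} summarizes the resulting bounds.

\begin{table}[h]
\centering
\caption{Worst-Case Number of Neurons Needed to Realize the Reach Set of a Network of Size $s$ with a Fixed Number $L\ge2$ of Hidden Layers}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
One hidden layer & Two hidden layers & Two hidden layers, convex set\\
\hline
at least $2^{\Omega(\sqrt s)}$ & $s^{\Theta(L)}$ & $s^{O(1)}$, uniformly in $L$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Remark}

Up to polynomial size, the exact reachable sets of rational ReLU networks of bounded depth are those of networks with two hidden layers, and one hidden layer is exponentially weaker. These sets are precisely the succinctly described unions of anchored polytopes that are connected by short chains. Further layers can give a superpolynomial saving only by making those chains long.

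Three questions remain open here. The number of neurons in the construction depends on the bit length of the weights, and we do not know whether a polynomial bound in the number of neurons alone holds for real weights. The construction also increases the input dimension, and we do not know whether this is necessary. Finally, the set in Theorem \ref{one} has empty interior, and an exponential lower bound for a simple polygon would need a different argument.

\end{document}
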